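# A linear distance bound for almost all cyclic codes of prime length $n$ over $\mathbb F_p$, $p\equiv 1 \pmod n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ be a prime and let $\mathbb F_q$ have characteristic greater than $n$, with $n\mid q-1$. Every prime field containing a primitive $n$-th root of unity is of this kind. For $0<\delta\le 1/2$ we prove that all but a fraction $1/n$ of the cyclic $[n,k]$ codes over $\mathbb F_q$ have distance greater than $\delta n$, provided that $1-k/n\ge A\,\delta\log(1/\delta)$, where $A$ is an absolute constant. Thus, at any fixed rate in $(0,1)$, almost all of these codes are asymptotically good. For almost all of the same codes, the singleton procedure behind the classical defining-set bounds certifies only a distance $O(\log^2 n)$. The proof counts the Fourier supports of low-weight words, using a rigidity theorem for families of linear recurrences with many zeros.

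## Introduction

The classical lower bounds for the distance of a cyclic code look for a pattern in its defining set. This is so for the BCH bound [4], the Hartmann–Tzeng bound [13], the Roos bound [23], the Betti–Sala bound [2] and bound C of Piva and Sala [20]. Piva and Sala also compared these bounds with the true distance on all cyclic codes in a range of small lengths. Their experiment suggests two questions. What is the distance of a typical long cyclic code? How much of it do the patterns detect?

We treat both questions when the length $n$ is prime, the characteristic of $\mathbb F_q$ exceeds $n$, and $n\mid q-1$. We show that a random defining set of size $O(w\log(n/w))$ gives distance greater than $w$, for $1\le w\le n/2$. This redundancy has the order of the binary Gilbert–Varshamov bound, and it gives linear distance at every fixed rate below $1$. The field may be as small as $\mathbb F_{2n+1}$, when $2n+1$ is prime. At fixed rate, any bound proved by the singleton procedure of [20] is typically only $O(\log^2 n)$.

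The closest earlier results are uncertainty principles. In characteristic zero every cyclic code of prime length is MDS, by Chebotarëv's theorem (see [25]). This remains true for very large characteristic [9, 16, 27], but it fails in general [10]. For $p$ polynomial in $n$, Malavolta and Rosen [16] obtain a statement about one fixed integer vector, on average over $p$. Quader, Russell and Sundaram [21] treat vectors of bounded or very slowly growing support, and Borello and Solé [3] study the multiplicative uncertainty principle over finite fields. Random sets of frequencies have been much studied over $\mathbb C$ [6, 14], by analytic methods that do not apply to finite fields. We know of no earlier proof that the typical distance is linear when $p$ is polynomial in $n$.

We regard a word as a linear recurrence whose roots form its Fourier support. A recurrence of order $L$ is determined by $2L$ consecutive terms [17], and a low-weight word has few nonzero terms in some such window. Windows of this kind are used to count the words of a fixed code in [1]. Over a large field, however, each free parameter costs a factor that is a power of $n$, as in the zero-pattern bound of [22]. We remove this loss by doubling the window repeatedly. A rigidity theorem shows that few roots can still move once the window is long, and a Bézout estimate charges each doubling only for those roots.

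The paper is organized as follows.

- Section 1 describes words as power sums and develops degree estimates for families of power sums.
- Section 2 states the bound, first for codes and then for Fourier supports, and proves it.
- Section 3 compares it with the singleton procedure and discusses the hypotheses.

## 1. Preliminaries

### 1.1 Backgrounds

Throughout, $n$ is a prime, $F$ is an algebraically closed field of characteristic greater than $n$, and $\mu_n\subset F$ is the group of $n$-th roots of unity, generated by $\alpha$. Intervals are intervals of integers and logarithms are natural. We put
$$\varphi(\gamma)=\gamma\log(1/\gamma).$$
The constants $A,A_0,A_1,A_2$ and those implied by $O(\cdot)$ in the proofs are absolute. We use the estimate $\sum_{i\le x}\binom Ni\le(eN/x)^x$ for $0<x\le N$.

If $n\mid q-1$, every $S\subseteq\mathbb Z/n\mathbb Z$ is the defining set of a cyclic code over $\mathbb F_q$, namely $\{c: c(\alpha^i)=0 \text{ for } i\in S\}$. So there are $\binom nk$ cyclic codes of dimension $k$.

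**Theorem 1.1** (Edmonds [8]). *A finite family of vectors can be partitioned into at most $t$ linearly independent subfamilies if every subfamily $J$ satisfies $|J|\le t\operatorname{rk}J$.*

### 1.2 DFT and power sums

A *power sum of order* $L\ge1$ over a field is a sequence
$$f(x)=\sum_{i=1}^L a_iz_i^x\qquad(x\in\mathbb Z),$$
where the $a_i$ are nonzero and the $z_i$ are distinct and nonzero. The field is $F$ unless we say otherwise. We write $Z(f)$ for the set of *roots* $z_i$, and $\mathrm w_I(f)$ for the number of $x\in I$ with $f(x)\ne0$.

A nonzero word $c\in F^n$, extended periodically, is a power sum, because $c_x=n^{-1}\sum_i c(\alpha^i)\alpha^{-ix}$. We call $Z(c)\subseteq\mu_n$ its *spectrum*. The spectrum of a word of the code with defining set $S$ lies in $\{\alpha^{-i}: i\notin S\}$.

Let $V_Z$ be the span of the sequences $z^x$, $z\in Z$. The Vandermonde determinant gives the following fact.

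**Fact 1.2.** *Restriction to any $|Z|$ consecutive integers is an isomorphism $V_Z\to F^{|Z|}$.*

The proof of the next lemma counts subspaces by a random experiment, as Karger and Stein count cuts [15].

**Lemma 1.3.** *Let $0<\gamma\le1/20$, and let $g$ be a power sum of order $s$ with roots in $\mu_n$. Suppose that $\mathrm w_I(g)\le\gamma\ell$ on an interval $I$ of length $\ell$, where $s\le \ell\le n$. Then*
$$\gamma s\ge \tfrac12,\qquad \log s\le3\varphi(\gamma)s,\qquad \log\ell<A_1\varphi(\gamma)s .$$

*Proof.* We may assume $I=[0,\ell)$. Put $V=V_{Z(g)}$. For a subspace $U\subseteq V$, let $\operatorname{supp}U$ be the set of integers where some element of $U$ is nonzero, and let $\sigma(U)=|I\cap\operatorname{supp}U|$.

The interval $I$ contains at least $\ell/(2s)$ disjoint blocks $[\tau,\tau+s)$. By Fact 1.2, $\sigma(U)\ge \ell\dim U/(2s)$. Taking $U=Fg$ gives the first inequality. The second follows from it, since $\log s=\log(\gamma s)+\log(1/\gamma)$.

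Among the subspaces containing $g$, choose $U$ minimizing $\sigma(U)-\ell\dim U/(4s)$. This quantity is at least $\sigma(U)/2$, so comparison with $Fg$ gives $\sigma(U)\le2\gamma\ell$. Minimality also gives
$$\sigma(U')-\sigma(U)\ge \frac{\ell}{4s}\,(\dim U'-\dim U)\qquad\text{for } U\subseteq U'\subseteq V. \tag{1}$$

Put $b=\lfloor8\gamma s\rfloor$. At least $\ell/(4s)$ of the blocks contain at most $b$ points of $\operatorname{supp}U$. For each such block let $U_\tau=\{u(\cdot+\tau):u\in U\}$. These subspaces are distinct. Otherwise $U$ would be invariant under a shift that is nonzero modulo the prime $n$, hence under all shifts, and then $\sigma(U)=\ell$.

Choose uniformly at random a set $B\subseteq[0,s)$ of size $b$, an integer $j\in[0,b)$, and independent points $x_1,\dots,x_j\in[-\ell,\ell)$. Output the subspace of $V$ that vanishes on $[0,s)\setminus B$ and at these points.

Fix $\tau$. With probability at least $1/\big(b\binom sb\big)$, the set $B$ contains $[0,s)\cap\operatorname{supp}U_\tau$ and $j=b-\dim U$. In that case we start from a $b$-dimensional space containing $U_\tau$. Suppose that the current space contains $U_\tau$ with codimension $i\ge1$. By (1), the next point lowers its dimension and keeps $U_\tau$ with probability at least $i/(8s)$. Since $j!/(8s)^j\ge b!/(8s)^b\ge(b/(8es))^b$, the output is $U_\tau$ with probability at least $(b/(8es))^b/\big(b\binom sb\big)$. Hence
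$$\frac{\ell}{4s}\le b\binom sb\Big(\frac{8es}{b}\Big)^b .$$
As $4\gamma s\le b\le8\gamma s$, the third inequality follows from this and the second. ∎

### 1.3 Families of power sums

Let $\mathcal P$ be the set of power sums of order $L$. For $f\in\mathcal P$ write
$$P_f(T)=\prod_{z\in Z(f)}(T-z)=T^L-\sum_{i<L}b_iT^i,\qquad\text{so that}\quad f(x+L)=\sum_{i<L}b_if(x+i).$$
The Hankel determinant $\det(f(i+j))_{0\le i,j<L}$ equals $\prod_i a_i\prod_{i<j}(z_i-z_j)^2$. The coordinates $(f(0),\dots,f(L-1);b)$ therefore identify $\mathcal P$ with the open subset of $\mathbb A^{2L}$ where this determinant, $b_0$ and the discriminant of $P_f$ are nonzero. Solving the Hankel system for $b$ shows that $(f(0),\dots,f(2L-1))$ also identifies $\mathcal P$ with an open subset of $\mathbb A^{2L}$. Related varieties of recurrences with prescribed zeros are studied in [11].

A *family* is an irreducible closed subset $Y\subseteq\mathcal P$. Its *root dimension* $\rho(Y)$ is the dimension of its projection to the coordinates $b$. We put
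$$W_D(Y)=\{x\in[0,D): f(x)\neq0\text{ for some }f\in Y\}.$$
The generic point of $Y$ is a power sum of order $L$ over an algebraic closure of $F(Y)$. We call its roots $z_1,\dots,z_L$ the *generic roots* of $Y$.

**Lemma 1.4.** *Let $K=F(z_1,\dots,z_L)$.*

a) *The transcendence degree of $K/F$ is $\rho(Y)$, and some $a\in(K^*)^L$ satisfies $\sum_i a_iz_i^x=0$ for all $x\in[0,D)\setminus W_D(Y)$.*

b) *For every $f\in Y$, some $F$-algebra homomorphism $F[z_1,\dots,z_L]\to F$ maps the generic roots bijectively onto $Z(f)$.*

c) *Suppose that a power sum with at most $t$ roots, all among the $z_i$, vanishes on $X\subseteq[0,D)$. Then for every $f\in Y$, some power sum $g$ of order at most $t$ with $Z(g)\subseteq Z(f)$ vanishes on $X$.*

*Proof.* The ring $F[z_1,\dots,z_L]$ is integral over the ring generated by the functions $b_i$ on $Y$. This gives the transcendence degree. It also shows that evaluation at $f$ extends to $F[z_1,\dots,z_L]$, which gives b).

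The linear system in a) is defined over $K$. Over an extension it has a solution with no zero coordinate. Since $K$ is infinite, it has one over $K$.

The hypothesis of c) says that certain columns $(z_i^x)_{x\in X}$ are linearly dependent. The homomorphism in b) preserves the vanishing of minors, so it preserves this dependence. ∎

For $D\ge L$, let $Y^{(D)}$ be the closure in $\mathbb P^D\times\mathbb P^L$ of the image of $Y$ under $f\mapsto(f(0),\dots,f(D-1);b)$. Let $\xi,\eta$ be the two hyperplane classes, and define
$$N_D(Y,i)=Y^{(D)}\cdot\xi^{\dim Y-i}\eta^i,\qquad \Delta_D(Y)=\sum_i\binom Di N_D(Y,i),$$
with $N_D(Y,i)=0$ for $i>\dim Y$. The $N_D(Y,i)$ are nonnegative integers, and they vanish for $i>\rho(Y)$. If $D\ge2L$, the first projection is injective on $Y$, so $\Delta_D(Y)\ge N_D(Y,0)\ge1$.

We use Bézout's theorem in the following form [12]. A hypersurface not containing an irreducible variety cuts on it a cycle whose class is the product of the two classes, and every component of the intersection occurs with positive multiplicity.

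**Lemma 1.5.** *Let $Y$ be a family and let $D\ge2L$.*

a) *If $x\in W_D(Y)$, then $\sum_{Y'}\Delta_D(Y')\le\Delta_D(Y)$, where $Y'$ runs over the components of $\{f\in Y:f(x)=0\}$.*

b) *$\Delta_{2D}(Y)\le6^{\rho(Y)}\Delta_D(Y)$.*

c) *If $n\le3D$, at most $6^{\rho(Y)}\Delta_D(Y)$ subsets of $\mu_n$ have the form $Z(f)$ with $f\in Y$.*

d) *Let $0<\gamma\le 1$, and let $W\subseteq[0,2L)$ satisfy $|W|\le2\gamma L$. The set $Y_W$ of those $f\in\mathcal P$ that vanish on $[0,2L)\setminus W$ is either empty or a family of dimension $|W|$ with $\Delta_{2L}(Y_W)\le(e/\gamma)^{4\gamma L}$.*

*Proof.* a) The equation $f(x)=0$ has class $\xi$. So $\sum_{Y'}N_D(Y',i)\le N_D(Y,i)$ for every $i$.

b) We first show that, for every $D\ge L$,
$$N_{D+1}(Y,i)\le N_D(Y,i)+N_D(Y,i+1). \tag{2}$$
Let $\widetilde Y\subseteq\mathbb P^{D+1}\times\mathbb P^L$ be the closure of the set obtained from the image of $Y$ by adjoining a free coordinate. Setting that coordinate to zero cuts out $Y^{(D)}$ with multiplicity one. Hence $\widetilde Y\cdot\xi^{\dim Y+1-i}\eta^i=N_D(Y,i)$; for $i=\dim Y+1$ both sides vanish. The recurrence defining $f(D)$ is a hypersurface of class $\xi+\eta$. It does not contain $\widetilde Y$, and $Y^{(D+1)}$ is a component of the intersection. This proves (2).

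Iterating (2) and applying Vandermonde's identity, we get
$$\Delta_{2D}(Y)\le\sum_i\binom{3D}iN_D(Y,i)\le6^{\rho(Y)}\Delta_D(Y). \tag{3}$$
The last step uses $\binom{3D}i\le6^i\binom Di$, valid for $i\le\rho(Y)\le D/2$.

c) We claim that, for finite $\Theta\subset F$, the number of sets $Z(f)\cap\Theta$ with $f\in Y$ is at most $\sum_i\binom{|\Theta|}iN_D(Y,i)$. We use induction on $|\Theta|$, for all families at once. The case $\Theta=\emptyset$ is $N_D(Y,0)\ge1$.

Let $\theta\in\Theta$. If $P_f(\theta)=0$ throughout $Y$, we may delete $\theta$. Otherwise this equation has class $\eta$, and its components $Y'$ on $Y$ satisfy $\sum_{Y'}N_D(Y',i)\le N_D(Y,i+1)$. Count the sets not containing $\theta$ on $Y$, and those containing $\theta$ on the $Y'$. Pascal's identity gives the claim. Now take $\Theta=\mu_n$ and use the second inequality of (3).

d) The set $Y_W$ is open in a coordinate subspace of dimension $|W|$. Since $\mathcal P^{(L)}=\mathbb P^L\times\mathbb P^L$, inequality (2) gives $N_{2L}(\mathcal P,i)\le\binom Li$. Cutting by one coordinate at a time, as in a), gives $N_{2L}(Y_W,i)\le\binom Li$. Thus
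$$\Delta_{2L}(Y_W)\le\sum_{i\le2\gamma L}\binom{2L}i\binom Li\le(e/\gamma)^{4\gamma L}. \qquad∎$$

## 2. The bound

### 2.1 Statement of the bound

**Theorem 2.1.** *There is an absolute constant $A$ with the following property. Let $n$ be a prime, and let $\mathbb F_q$ have characteristic greater than $n$, with $n\mid q-1$. Let $0<\delta\le1/2$ and*
$$1\le k\le\big(1-A\,\delta\log(1/\delta)\big)\,n .$$
*Then at most a fraction $1/n$ of the cyclic $[n,k]$ codes over $\mathbb F_q$ have distance at most $\delta n$.*

Since $\delta\log(1/\delta)\to0$ as $\delta\to0$, every rate below $1$ is covered.

**Corollary 2.2.** *For every $R<1$ there is $\delta>0$ such that, for $n$ and $q$ as in Theorem 2.1 and $1\le k\le Rn$, all but a fraction $1/n$ of the cyclic $[n,k]$ codes over $\mathbb F_q$ have distance greater than $\delta n$.*

In terms of spectra we have a stronger statement, which involves no randomness.

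**Theorem 2.3.** *Let $n$ be a prime, let $F$ have characteristic greater than $n$, and let $0<\delta\le1/360$. For every $L\ge1$, the words of $F^n$ of weight at most $\delta n$ have at most*
$$\exp\big(A_0\,\delta\log(1/\delta)\,L\big)$$
*distinct spectra of size $L$.*

This estimate depends neither on $n$ nor on the field.

### 2.2 Rigidity of power sums with many zeros

We show that a family with many moving roots and many zeros has a short subsum with almost the same zeros. The argument is a several-variable relative of the Wronskian method of Voloch [26] and Brownawell–Masser [5].

Let $K$ be a field, $z_1,\dots,z_L\in K^*$ and $X\subset\mathbb Z$. Consider the $K[T]$-module
$$\mathcal M=\Big\{G\in K[T]^L:\ \sum_iG_i(x)z_i^x=0\text{ for all }x\in X\Big\}.$$
Let $\partial_1,\dots,\partial_h$ be commuting derivations of $K$, extended to $K(T)$ by $\partial_lT=0$. Put $\omega_{il}=\partial_lz_i/z_i$ and $\omega_i=(\omega_{il})_l\in K^h$, and define operators on $K(T)^L$ by
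$$(\nabla_lv)_i=\partial_lv_i+T\omega_{il}v_i .$$
They commute, because $\partial_l\omega_{im}=\partial_m\omega_{il}$. Differentiating the relations that define $\mathcal M$ shows that they preserve $\mathcal M$.

A *class* is a maximal set of indices with the same $\omega_i$. For a vector $v$ and a class $B$, we write $v_B$ for $v$ with its coordinates outside $B$ replaced by zero.

The degree of a rational function is that of its numerator minus that of its denominator. The $\partial_l$ do not increase it. The functions of degree at most $0$ form a discrete valuation ring $\mathcal O$, with uniformizer $T^{-1}$ and residue field $K$.

**Lemma 2.4.** *Suppose that the indices can be partitioned into at most $t$ parts, on each of which the points $\omega_i$ are affinely independent. Let $G\in\mathcal M$ have degree at most $j$, and let $\mathcal N$ be the $K(T)$-span of the vectors $\nabla^\nu G$, $\nu\in\mathbb N^h$.*

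a) *If $v\in\mathcal N$, then $v_B\in\mathcal N$ for every class $B$.*

b) *There is a nonzero $Q\in K[T]$ of degree at most $L(j+3t)$ such that $Qv\in\mathcal M$ for all $v\in\mathcal N\cap K[T]^L$.*

*Proof.* a) The space $\mathcal N$ is stable under the $\nabla_l$, and it is spanned by its nonzero vectors of minimal support. Let $v$ be such a vector, scaled so that $v_i=1$ for some $i$. The vector $\nabla_lv-T\omega_{il}v$ has smaller support, so it is zero. Thus $\partial_lv_m=T(\omega_{il}-\omega_{ml})v_m$ for all $l$ and $m$. Comparing degrees gives $\omega_m=\omega_i$ whenever $v_m\ne0$. So $v$ is supported on one class, and a) follows.

b) Put $E_l=T^{-1}\nabla_l$, and let $\Gamma$ be the $\mathcal O$-span of the vectors $E^\nu G$. It lies in $T^j\mathcal O^L$, so it is finitely generated. The $E_l$ preserve $\Gamma$ and act $K$-linearly on $\overline\Gamma=\Gamma/T^{-1}\Gamma$. Letting $y_l$ act as $E_l$, we make $\overline\Gamma$ a module over $K[y_1,\dots,y_h]$, generated by the image $\overline G$ of $G$.

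Let $\Gamma_i$ consist of the vectors of $\Gamma$ whose first $i-1$ coordinates vanish. The quotient $\Gamma_i/\Gamma_{i+1}$ is a finitely generated $\mathcal O$-submodule of $K(T)$, so it is cyclic. For $v\in\Gamma_i$ with $v_i\ne0$,
$$E_lv-\Big(\omega_{il}+T^{-1}\frac{\partial_lv_i}{v_i}\Big)v\in\Gamma_{i+1},\qquad \frac{\partial_lv_i}{v_i}\in\mathcal O .$$
So the images of the $\Gamma_i$ filter $\overline\Gamma$, the $i$-th quotient has dimension at most one, and $y$ acts on it as $\omega_i$. It follows that $\overline\Gamma=\bigoplus_B\overline\Gamma_B$, where $\overline\Gamma_B$ is killed by the $|B|$-th power of the maximal ideal of the point $\omega_B$ of the class $B$. Each part of the partition meets each class at most once, so $|B|\le t$.

We now isolate one summand by a product of affine forms, as in Segre-type bounds for fat points [19]. Fix a class $B$ and a part $J$. Some product of at most two affine forms vanishes at all $\omega_i$ with $i\in J\setminus B$, but not at $\omega_B$. Indeed, one form suffices if $\omega_B$ is outside the affine span of these points. Otherwise, remove a point that has nonzero coefficient in the affine expression of $\omega_B$, and use one form for that point and one for the rest.

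Multiplying over all parts gives a polynomial $R_B$ of degree at most $2t$. It is nonzero at $\omega_B$ and vanishes to order at least $|B'|$ at $\omega_{B'}$ for every other class $B'$. So $R_B\overline G$ generates $\overline\Gamma_B$, and its multiples by monomials of degree less than $t$ span $\overline\Gamma_B$ over $K$.

By Nakayama's lemma, the vectors $E^\nu G$ with $|\nu|\le3t$ generate $\Gamma$. Hence $\mathcal N$ has a basis of elements of $\mathcal M$ of degree at most $j+3t$. Take for $Q$ a nonzero maximal minor of this basis (or $Q=1$ if $\mathcal N=0$) and apply Cramer's rule. ∎

**Proposition 2.5** (rigidity). *Let $K=F(z_1,\dots,z_L)$ have transcendence degree $\rho$ over $F$, where the $z_i$ are distinct and nonzero. Let $X\subseteq[0,n)$, and suppose that $a\in(K^*)^L$ satisfies $\sum_ia_iz_i^x=0$ on $X$.*

a) *If $t$ is an integer with $t\rho\ge2L$, then some nonempty subsum with at most $t$ terms vanishes at all but at most $4tL$ points of $X$.*

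b) *Some power sum, whose roots are among the $z_i$ and have all their ratios in $F$, vanishes at all but at most $3L^3$ points of $X$.*

*Proof.* Since the characteristic exceeds $n$, the points of $X$ are distinct in $K$. A nonzero polynomial $Q$ therefore vanishes at no more than $\deg Q$ of them.

a) The differentials $dz_i/z_i$ span $\Omega_{K/F}$, whose dimension is at least $\rho$. Write $\operatorname{rk}$ for the rank of a set of these differentials, and choose a set of indices $H$ maximizing $|H|-t\operatorname{rk}H$. Comparison with the empty set gives $\operatorname{rk}H\le L/t\le\rho/2$. So the quotient $\Omega'$ of $\Omega_{K/F}$ by the span of the differentials indexed by $H$ has dimension $h\ge\rho/2\ge L/t$.

Let $M$ be the complement of $H$. By maximality, every $J\subseteq M$ satisfies $|J|\le t(\operatorname{rk}(H\cup J)-\operatorname{rk}H)$. By Theorem 1.1, $M$ splits into at most $t$ sets that are independent in $\Omega'$.

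Renumber so that $1,\dots,h\in M$ give a basis of $\Omega'$, and let $\partial_1,\dots,\partial_h$ be the dual derivations. Then $\omega_i=0$ for $i\in H$, and $\omega_1,\dots,\omega_h$ are the unit vectors. The derivations commute, because their commutators kill the $z_i$ with $i\in H\cup\{1,\dots,h\}$, whose differentials span $\Omega_{K/F}$.

Consider the $ht$ vectors $\nabla_l^r a\in\mathcal M$, with $1\le l\le h$ and $1\le r\le t$. Their coordinates in $H$ lie in $K$, and $ht\ge L>|H|$. So some combination
$$G=\sum_{l,r}c_{lr}\nabla_l^ra,\qquad c_{lr}\in K\text{ not all zero},$$
is supported on $M$. Apply Lemma 2.4 to $G$ and the roots indexed by $M$. We obtain a space $\mathcal N$ and a polynomial $Q$ of degree at most $4tL$.

Choose $l$ with some $c_{lr}\ne0$, and take the largest such $r$. Let $B$ be the class of the index $l$, so that $|B|\le t$. We claim that $a_B\in\mathcal N$.

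On the coordinates in $B$ we have $\nabla_l=\partial_l+T$, and $\nabla_m=\partial_m$ for $m\ne l$. So $\mathcal N_B=\mathcal N\cap K(T)^B$ is stable under every $\partial_m$. Let $\Sigma$ be the $\mathcal O$-span of the images of all $\partial^\nu a_B$ in $K(T)^B/\mathcal N_B$. It is stable under the $\partial_m$. It is also finitely generated, since it lies in the image of $\mathcal O^B$.

By Lemma 2.4 a), $G_B\in\mathcal N_B$. Moreover, $G_B$ equals $c_{lr}T^ra_B$ plus a $K$-linear combination of vectors $T^{r'}\partial^\nu a_B$ with $r'<r$. So the image of $a_B$ lies in $T^{-1}\Sigma$. Differentiating gives $\Sigma\subseteq T^{-1}\Sigma$, and Nakayama's lemma gives $\Sigma=0$. This proves the claim.

Hence $Qa_B\in\mathcal M$. That is, $Q(x)\sum_{i\in B}a_iz_i^x=0$ on $X$, which proves a).

b) We use induction on $L$, assuming only that $a\neq0$. If all ratios of roots lie in $F$, there is nothing to prove. Otherwise divide all roots by $z_1$, replace $K$ by the field they now generate, and solve the linear system for a nonzero $a$ over that field.

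This field has a nonzero $F$-derivation. For it, $\omega_1=0$ and some $\omega_i\ne0$, so there are at least two classes. Apply Lemma 2.4 with $G=a$, $j=0$ and $t=L$. For a class $B$ with $a_B\ne0$, the subsum over $B$ vanishes at all but at most $3L^2$ points of $X$. Apply the induction hypothesis to the roots in $B$ and the remaining points, again solving over the field these roots generate. ∎

**Example 2.6.** Let $t<n$ and let $\lambda_1,\dots,\lambda_\rho$ be independent variables. The power sum $\sum_{i\le\rho}\sum_{\zeta^t=1}(\lambda_i\zeta)^x$ has order $L=t\rho$ and vanishes whenever $t\nmid x$. By Fact 1.2, no subsum with fewer than $t$ terms has $t-1$ consecutive zeros. So the size $2L/\rho$ in a) has the right order of magnitude.

### 2.3 Covering the sparse power sums

**Proposition 2.7.** *Let $0<\gamma\le1/20$ and $\kappa\ge1$. Put $D_j=2^jL$, assume $D_\kappa\le n$, and let $s_1,\dots,s_\kappa$ be positive numbers. Let $\mathcal C\subseteq\mathcal P$ be such that, for all $f\in\mathcal C$ and $1\le j\le\kappa$:*

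(i) *$\mathrm w_{[0,D_j)}(f)\le\gamma D_j$;*

(ii) *every power sum $g$ with $Z(g)\subseteq Z(f)$ and $\mathrm w_{[0,D_j)}(g)\le3\gamma D_j$ has order greater than $s_j$.*

*Then there is a finite list of families $Y$ with masses $m_Y>0$ such that $\sum_{Y\ni f}m_Y\ge1$ for every $f\in\mathcal C$, every $Y$ satisfies $|W_{D_\kappa}(Y)|\le2\gamma D_\kappa$, and*
$$\sum_Ym_Y\,6^{\rho(Y)}\Delta_{D_\kappa}(Y)\le\exp\Big(O(\varphi(\gamma)L)+6L\sum_{j=1}^\kappa\frac1{s_j}\Big). \tag{4}$$

*Proof.* We build the list in stages $j=1,\dots,\kappa$. We always keep $\sum_{Y\ni f}m_Y\ge1$ on $\mathcal C$, and we discard families that do not meet $\mathcal C$. At stage $j$ we follow the quantity
$$\Phi_j=\sum_Ym_Y\,2^{\dim Y}\Delta_{D_j}(Y).$$

Start with the families $Y_W$ of Lemma 1.5 d) with $|W|=\lfloor2\gamma L\rfloor$, each of mass $1$. They cover $\mathcal C$ by (i). There are at most $(e/\gamma)^{2\gamma L}$ of them, so $\Phi_1\le\exp(O(\varphi(\gamma)L))$.

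*Cutting.* Suppose that, at stage $j$, the set $W=W_{D_j}(Y)$ has more than $2\gamma D_j$ elements. Replace $Y$ by the components of $\{f\in Y:f(x)=0\}$, for all $x\in W$, giving each the mass $2m_Y/|W|$. Repetitions are allowed in the list.

By (i), each $f\in\mathcal C\cap Y$ vanishes on at least half of $W$, so the covering property is kept. The dimension drops by one, so $\Phi_j$ does not increase, by Lemma 1.5 a). After finitely many cuts, every family satisfies $|W_{D_j}(Y)|\le2\gamma D_j$.

*Root dimension.* Take such a family with $\rho=\rho(Y)\ge1$, and take $f\in\mathcal C\cap Y$. Put $t=\lceil2L/\rho\rceil\le3L/\rho$. Lemma 1.4 and Proposition 2.5 a) give a power sum $g$ of order at most $t$ with
$$Z(g)\subseteq Z(f),\qquad \mathrm w_{[0,D_j)}(g)\le2\gamma D_j+4tL .$$
By (ii), either $t>s_j$ or $4tL>\gamma D_j$. Also $\rho\le\dim Y\le2\gamma L$. Hence every family at the end of stage $j$ satisfies
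$$\rho(Y)\le\rho_j:=\frac{3L}{s_j}+L\min\Big(2\gamma,\frac{12}{\gamma2^j}\Big).$$

*Doubling.* By Lemma 1.5 b), the next stage starts with $\Phi_{j+1}\le6^{\rho_j}\Phi_j$. The left side of (4) is therefore at most $6^{\rho_1+\dots+\rho_\kappa}\exp(O(\varphi(\gamma)L))$. Finally,
$$\sum_{j\ge1}\min\Big(2\gamma,\frac{12}{\gamma2^j}\Big)=O(\varphi(\gamma)),$$
as one sees by splitting the sum at $2^j=\gamma^{-2}$. ∎

Our first application shows that a power sum which is sparse on a long interval has a ratio of roots in a short list.

**Proposition 2.8.** *Let $0<\gamma\le1/120$ and $s\ge1$. There is a set $\Lambda_s\subset F$ with $|\Lambda_s|\le\exp(A_2\varphi(\gamma)s)$ and the following property. Let $g$ be a power sum of order $s$ with roots in $\mu_n$, and suppose that $\mathrm w_I(g)\le\gamma|I|$ on an interval with $s^5\le|I|\le n$. Then two distinct roots of $g$ have their ratio in $\Lambda_s$.*

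*Proof.* If there is no such $g$, take $\Lambda_s=\emptyset$. Otherwise Lemma 1.3 gives $s\ge60$ and $\log s\le3\varphi(\gamma)s$.

Given $g$, translate so that $I=[0,\ell)$, and choose $x_0\in[0,\ell]$ maximizing $\mathrm w_{[0,x)}(g)-2\gamma x$. The maximum is nonnegative, so $x_0\le\ell/2$. The translate $f=g(\cdot+x_0)$ has the same roots as $g$, and $\mathrm w_{[0,D)}(f)\le2\gamma D$ for all $D\le\ell/2$.

Apply Proposition 2.7 to these translates, with $L=s$, with $2\gamma$ in place of $\gamma$, and with the largest $\kappa$ such that $D_\kappa\le s^5/2$. By Lemma 1.3, condition (ii) holds with $s_j=\log s/(A_1\varphi(6\gamma))$. Since $\kappa\le4\log_2s$, we obtain $\sum_Ym_Y\le\exp(O(\varphi(\gamma)s))$.

Each family $Y$ in the list vanishes identically at no fewer than $(1-4\gamma)D_\kappa>3s^3$ points of $[0,D_\kappa)$. So the power sum given by Proposition 2.5 b) has a zero, and its order is at least two. Thus two distinct generic roots of $Y$ have a ratio $\lambda_Y\in F$. By Lemma 1.4 b), every member of $Y$ has two distinct roots with this ratio.

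Let $\Lambda_s$ be the set of $\lambda$ such that $\sum_{\lambda_Y=\lambda}m_Y\ge s^{-2}$. Then $|\Lambda_s|\le s^2\sum_Ym_Y\le\exp(O(\varphi(\gamma)s))$. Each of our translates has fewer than $s^2$ ratios of distinct roots and is covered with total mass at least $1$. So one of its ratios lies in $\Lambda_s$. ∎

### 2.4 Proofs of Theorem 2.3 and Theorem 2.1

*Proof of Theorem 2.3.* Write $\varphi=\varphi(\delta)$. We may assume that some word of weight at most $\delta n$ has a spectrum of size $L$. Then $n\ge1/\delta\ge360$, and Lemma 1.3 with $\ell=n$ gives
$$2L\ge1/\delta,\qquad \log n<A_1\varphi L . \tag{5}$$

*Case 1: $L>n/2$.* Fix a set $W$ of $\lfloor\delta n\rfloor$ positions. For a word supported on $W$, the spectrum is determined by which of the linear forms $c\mapsto c(\alpha^i)$ on $F^W$ vanish at it. These are exactly the forms in the span of a suitable set of at most $\delta n$ of them. So there are at most $(e/\delta)^{2\delta n}=\exp(O(\varphi L))$ spectra.

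From now on $L\le n/2$, and $\kappa$ is the largest integer with $D_\kappa=2^\kappa L\le n$. Every word $c$ of weight at most $\delta n$ has a cyclic shift satisfying condition (i) of Proposition 2.7 with $\gamma=\delta$. To get it, start at a point $x\ge0$ maximizing $\mathrm w_{[0,x)}(c)-\delta x$. The maximum exists because this function does not increase when $x$ is replaced by $x+n$. Shifting does not change the spectrum. By Lemma 1.3, condition (ii) holds with
$$s_j=\frac{\log D_j}{A_1\varphi(3\delta)} . \tag{6}$$
For any set $\mathcal C$ of words satisfying (i) and (ii), the covering property and Lemma 1.5 c) show that the number of spectra occurring in $\mathcal C$ is at most the left side of (4).

*Case 2: $n^{1/3}\le L\le n/2$.* Here $\log D_j\ge\frac13\log n$ and $\kappa\le\log_2n$. So (6) gives $\sum_j1/s_j=O(\varphi)$, and (4) proves the theorem.

*Case 3: $L<n^{1/3}$.* We first change the word by a multiplier. Put
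$$s^*=\frac{\log n}{4(A_2+3)\varphi(3\delta)},\qquad \Lambda=\bigcup_{s\le s^*}\Lambda_s,$$
where the $\Lambda_s$ are those constructed in Proposition 2.8 for $\gamma=3\delta$. Whenever $\Lambda_s$ is nonempty, $s\le\exp(3\varphi(3\delta)s)$. Considering the largest such $s\le s^*$, we get $|\Lambda|\le n^{1/4}$.

Let $c$ have a spectrum of size $L$. The ratio of two distinct roots of $c$ generates $\mu_n$. So at most $L^2|\Lambda|\le n^{11/12}<n-1$ integers $r\in[1,n)$ send the $r$-th power of some such ratio into $\Lambda$. Choose any other $r\in[1,n)$. The word $x\mapsto c_{rx}$ has the same weight as $c$. Its spectrum is $\{z^r:z\in Z(c)\}$, and no two distinct elements of this set have their ratio in $\Lambda$.

Let $\mathcal C$ consist of the words obtained in this way, shifted so as to satisfy (i). By Proposition 2.8, condition (ii) also holds with $\min(s^*,D_j^{1/5})$ in place of (6). Taking the larger of the two values for each $j$, we obtain
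$$\sum_{j=1}^\kappa\frac1{s_j}\le\frac\kappa{s^*}+\sum_{j\ge1}\min\Big(\frac{A_1\varphi(3\delta)}{\log D_j},\ D_j^{-1/5}\Big).$$

The first term is $O(\varphi)$. By (5), every $D_j$ is at least $1/\delta$. So the $O(\log(1/\delta))$ indices with $D_j\le\delta^{-5}$ contribute $O(\varphi)$ in total. The remaining indices contribute $O(\delta)$.

By (4), at most $\exp(O(\varphi L))$ spectra occur in $\mathcal C$. Undoing the multiplier costs a factor less than $n$, which is at most $\exp(A_1\varphi L)$ by (5). ∎

*Proof of Theorem 2.1.* The hypothesis implies $\varphi(\delta)<1/A$. Since $\delta\le1/2$, this forces $\delta\le1/360$ if $A$ is large enough. We also require $A\ge A_0+2A_1$.

Let $F$ be the algebraic closure of $\mathbb F_q$, and choose the defining set $S$ uniformly among the sets of size $n-k$. A fixed spectrum of size $L$ lies in $\{\alpha^{-i}:i\notin S\}$ with probability at most
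$$(k/n)^L\le\exp(-A\varphi(\delta)L).$$
By Lemma 1.3, the spectrum of a nonzero word of weight at most $\delta n$ has size $L>L_0:=\log n/(A_1\varphi(\delta))$. By Theorem 2.3, the code contains such a word with probability at most
$$\sum_{L_0<L\le n}\exp\big(-(A-A_0)\varphi(\delta)L\big)\le n\cdot n^{-2}=\frac1n. \qquad∎$$

**Remark 2.9.** Keep $n$ prime and the characteristic greater than $n$, but let $q$ have any order $m$ modulo $n$. Put each cyclotomic coset into $S$ independently with probability $\sigma$. A set of $L$ residues meets at least $L/m$ cosets. So, for $0<\delta\le1/2$ and $\sigma\ge Am\,\delta\log(1/\delta)$, the same proof shows that with probability at least $1-1/n$ the code has no nonzero word of weight at most $\delta n$.

## 3. Comparison with the classical bounds and limitations

We recall the setting of [20]. Let $\mathbf u$ be a nonzero vector of symbols "zero" and "nonzero" that is zero on $S$, and let $M(\mathbf u)$ be its circulant matrix. The singleton procedure succeeds on a set of rows if they can be removed one at a time, each having a nonzero entry in a column where all the remaining rows are zero. The *pseudo-rank* of $M(\mathbf u)$ is the largest size of such a set.

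Let $\beta(S)$ be the minimum pseudo-rank over all $\mathbf u$. Then $d\ge\beta(S)$ [24, 20], and a bound proved by the singleton procedure is a lower estimate for $\beta(S)$. The next proposition uses a standard argument on sumsets in random sets (compare [18]).

**Proposition 3.1.** *Let $1\le k<n$ and $h=\lceil6(n/k)\log n\rceil$. For all but a fraction $1/n$ of the sets $S$ of size $n-k$, we have $\beta(S)<4h^2$.*

*Proof.* Take $\mathbf u$ nonzero exactly outside $S$, and suppose that the procedure succeeds on $4h^2$ rows. The first $2h^2$ columns used and the last $2h^2$ rows removed form a zero submatrix. So $S$ contains a sumset $U+V$ with $|U|=|V|=2h^2$.

Fix $U'\subseteq U$ of size $h$. For any set $E$ of at most $h^2$ elements, the average of $|(U'+v)\cap E|$ over $v\in V$ is at most $h/2$. Choosing greedily, we find $V'\subseteq V$ of size $h$ with $|U'+V'|\ge h^2/2$. The probability that $S$ contains such a sumset is at most $n^{2h}(1-k/n)^{h^2/2}\le n^{-h}$. ∎

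**Corollary 3.2.** *Fix $R\in(0,1)$. For $n$ and $q$ as in Theorem 2.1, with $n$ large, all but a fraction $2/n$ of the cyclic codes of dimension $\lfloor Rn\rfloor$ satisfy $d=\Theta(n)$ and $\beta(S)=O(\log^2n)$. The implied constants depend only on $R$.*

We close with the limits of the result.

- **The length.** Some hypothesis on $n$ is necessary. If $n$ is a power of $2$ and $k=n/2$, then with probability tending to $1$ the set $S$ misses a coset of a subgroup of size $\Theta(\log n)$. The code then has a word of weight $O(n/\log n)$. This is the Dirac comb obstruction of [6].
- **The characteristic.** The assumption that it exceeds $n$ is used only in Proposition 2.5. That proposition needs the points of $X$ to be distinct in the field: in characteristic $p$, the sum $(1+\lambda)^x-\lambda^x-1$ vanishes at every power of $p$ (see [7]). We do not know whether Theorem 2.3 holds in small characteristic. In particular, we prove nothing about good cyclic codes over a fixed field.
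- **The exceptional codes.** They may depend on the field, and we give no test for recognizing them. A conjecture of Li and Wu (see [16, Conjecture 4.1]) predicts that over prime fields, for suitable constants $\delta,c>0$ and large $n$, no nonzero word of weight at most $\delta n$ has a spectrum of size at most $n^c$. Theorem 2.3 bounds the number of such spectra but does not exclude them.
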